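\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}

\title{Ratchets and the limits of local--global correlations\\ on randomly forced energy landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effective potential of a Markov chain is often well correlated with the logarithm of its exit rate. Calvert and Randall proved this for reversible dynamics on Gaussian landscapes over connected regular graphs, when wells vary much more than barriers, and asked for a bound that allows forces. For independent, centered Gaussian wells, barriers and forces with standard deviations $\sigma_W,\sigma_B,\sigma_F$, we prove that the correlation $\rho$ on any connected regular graph with $n\ge4$ vertices satisfies
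\[
1-\E(\rho)\le C\min\left\{1,\ \frac{\sigma_B^2+n\sigma_F^2+n^2\sigma_F^4(\sigma_B^2+\sigma_F^4)^2}{\sigma_W^2}\right\}.
\]
For large even $n$, we construct a $5$-regular graph that attains this bound up to a constant factor whenever $\sigma_B,\sigma_F$ are small and $\sigma_W\ge\sigma_B+\sigma_F$. The last term in the numerator, which is $n^2\sigma_F^{12}$ without barriers, arises because a graph can rectify unbiased forces into a drift. For almost every $(\sigma_B,\sigma_F)$, this ratchet effect destroys the correlation on a sequence of graphs with bounded mean effective resistance. When $\sigma_W$ is also large, it allows one switch of two edges to take the correlation from nearly $1$ to nearly $0$.
\end{abstract}

\section{Introduction}

At equilibrium, the probability of a state is determined by its energy. Once a system is driven, the same probability can depend on transition rates in remote parts of the state space. The principle of low rattling \cite{Chv21,CR24} proposes that a local rule often remains a good approximation: a system is mostly found in the states that it leaves slowly. Disordered energy landscapes offer a way to ask how typical this behavior is. We study how badly the rule can fail when the driving forces are independent and have no preferred direction.

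\subsection{Arrhenius dynamics with forces}

Let $G$ be a connected simple graph on $[n]$. Following \cite{OGH20,CR25}, we consider the continuous-time Markov chain with rates
\begin{equation}\label{eq:rates}
Q_{ij}=\exp(W_i-B_{ij}+F_{ij}),\qquad i\sim j,
\end{equation}
where $W_i$ are wells, $B_{ij}=B_{ji}$ are barriers, and $F_{ij}=-F_{ji}$ are forces. Write $\pi$ for its stationary distribution and $q_i=\sum_{j\sim i}Q_{ij}$ for its exit rates. For a uniformly random state $I$, the local--global correlation is
\[
\rho=\Corr(-\log\pi_I,\log q_I).
\]
Without forces, $\pi_i\propto e^{-W_i}$. With forces, the effective potential $-\log\pi_i$ generally depends on the whole landscape.

\subsection{Local--global correlations out of equilibrium}

For Gaussian wells and barriers and no forces, Calvert and Randall \cite{CR25} proved that
\begin{equation}\label{eq:CR}
\E(\rho)\ge1-8\big(1+O(n^{-1/2})\big)(\sigma_B/\sigma_W)^2
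\end{equation}
on every connected regular graph with $n\ge6$. Their hypotheses cover independent barriers, as well as some dependent ones. They highlighted the problem of including forces, suggested that weak forces could be treated by perturbation, and presented simulations in which the correlation under forcing changes little with $n$. Existing positive results for nonreversible chains include those of Calvert, den Hollander and Randall \cite{CdHR25} and Calvert \cite{Cal26}, who show that $\pi_i$ is asymptotically proportional to $1/q_i$ on randomly weighted complete graphs, under moment assumptions. These results use the density of the graph, whereas \eqref{eq:CR} assumes nothing about geometry beyond regularity.

One obstacle to extending \eqref{eq:CR} is classical. Along a path, independent forces add up to a random walk, the potential of Solomon and Sinai \cite{Sol75,Sin82}. We identify a second obstacle. On a graph with asymmetrically arranged cycles, forces of mean zero can give the effective potential a nonzero \emph{mean} slope. We call this a ratchet effect, by analogy with Brownian motors \cite{Rei02}. A related phenomenon is known for random walks in random environments on high-dimensional lattices, which can have nonzero velocity despite zero mean local drift \cite{BSZ03}. Here, every edge carries the same symmetric law, and the direction is selected by the graph alone.

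\section{Main results}

\begin{definition}
Let $\sigma_W>0$ and $\sigma_B,\sigma_F\ge0$, and orient the edges of $G$ arbitrarily. A forced Gaussian landscape on $G$ consists of mutually independent variables $W_i\sim\N(0,\sigma_W^2)$ for each vertex, and $B_e\sim\N(0,\sigma_B^2)$ and $F_e\sim\N(0,\sigma_F^2)$ for each edge.
\end{definition}

All three theorems concern the dynamics \eqref{eq:rates} on such a landscape. We use $c$ and $C$ for positive absolute constants that may change from line to line, and $\sigma_0\in(0,1)$ for a sufficiently small absolute constant. The notation $x\asymp y$ means $cy\le x\le Cy$.

Our first result extends \eqref{eq:CR} to forces and shows that, for weak barriers and forces, the extension cannot be improved.

\begin{theorem}\label{thm:sharp}
Let $\Phi_n=\sigma_B^2+n\sigma_F^2+n^2\sigma_F^4(\sigma_B^2+\sigma_F^4)^2$.
\begin{enumerate}
\item[(a)] On every connected regular graph with $n\ge4$ vertices, and for all $\sigma_W,\sigma_B,\sigma_F$,
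\[
\E(\rho)\ge1-C\,\Phi_n/\sigma_W^2 .
\]
\item[(b)] For every even $n\ge134$, there is a connected $5$-regular graph with $n$ vertices on which
\[
\E(\rho)\le1-c\min\{1,\Phi_n/\sigma_W^2\}
\]
whenever $\sigma_B,\sigma_F\le\sigma_0$ and $\sigma_W\ge\sigma_B+\sigma_F$.
\end{enumerate}
\end{theorem}

The first term of $\Phi_n$ is the one in \eqref{eq:CR}, the second is the variance of Sinai's potential, and the third is due to ratchets. An elementary argument gives (a) with $n^2\sigma_F^4$ as the third term. When $\sigma_B=0$, the correct term is instead $n^2\sigma_F^{12}$. The reason is that the mean effective potential is flat at orders $\sigma_F^2$ and $\sigma_F^4$ on \emph{every} graph. At order $\sigma_F^6$, a slope appears on a graph with four vertices.

\begin{definition}
The diamond is the complete graph on $\{a,a',b,b'\}$ with the edge $bb'$ removed. Its drift is $D=\E\log(\pi_b/\pi_a)$, which does not depend on $\sigma_W$. We call $(\sigma_B,\sigma_F)$ generic if $D\ne0$.
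\end{definition}

\begin{proposition}\label{prop:drift}
As $(\sigma_B,\sigma_F)\to(0,0)$ with $\sigma_F>0$,
\[
D=(1+o(1))\left(\frac{\sigma_B^2\sigma_F^2}{32}+\frac{11\,\sigma_F^6}{512}\right).
\]
Every pair with $0\le\sigma_B\le\sigma_0$ and $0<\sigma_F\le\sigma_0$ is generic, as is Lebesgue-almost every pair in $(0,\infty)^2$.
\end{proposition}

We do not know whether every pair with $\sigma_F>0$ is generic, and we make no claim that Theorem~\ref{thm:sharp}(a) is sharp for strong disorder.

Ratchets can protect the correlation as well as destroy it. Our second result concerns a ring of diamonds that all point the same way, and the ring obtained by reversing half of it. A \emph{switch} replaces two edges $xy$ and $x'y'$ with $xx'$ and $yy'$.

\begin{theorem}\label{thm:rings}
For even $N\ge4$, there are connected $5$-regular graphs $R_N$ and $R_N'$ with $60N$ vertices that differ by one switch and have the following properties. Fix a generic pair $(\sigma_B,\sigma_F)$ and $\sigma_W>0$, and let $N\to\infty$.
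\begin{enumerate}
\item[(a)] On $R_N$, the correlation converges in probability to a constant $\rho_\infty$, which tends to $1$ as $\sigma_W\to\infty$.
\item[(b)] On $R_N'$, the correlation converges in probability to $0$.
\item[(c)] If $\sigma_B\le\sigma_0$, $0<\sigma_F\le\sigma_0$ and $\sigma_W\ge1$, then $\rho_\infty\asymp\min\{1,\sigma_W(\sigma_B^2+\sigma_F^4)\}$.
\end{enumerate}
\end{theorem}

Part (c) shows that weaker forces can do more harm than stronger ones. For $\sigma_B=0$ and $\sigma_W=1$, the limiting correlation on $R_N$ is of order $\sigma_F^4$. It thus tends to $0$ as the forces are turned off, even though $\rho=1$ when $\sigma_F=0$.

\subsection{Application to graphs of bounded resistance}

Chains and rings are essentially one-dimensional, and first-order perturbation theory suggests that better connected graphs should be safe. Indeed, fix $G$ and take $\sigma_B=0$. To first order in $F$, the balance equations say that the gradient of $\log\pi_i+W_i$ is the orthogonal projection of $2F$ onto gradients. In this approximation, the expected variance of $\log\pi_I+W_I$ is $2\sigma_F^2\overline R(G)$, where $\overline R(G)$ is the mean effective resistance between two independent uniform vertices. One might therefore hope to extend \eqref{eq:CR} to small, fixed $\sigma_F$ when $\overline R(G)$ is bounded. Ratchets rule this out.

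\begin{theorem}\label{thm:resistance}
There is a sequence of connected $5$-regular graphs with bounded $\overline R$ on which $\rho\to0$ in probability, for every fixed generic pair $(\sigma_B,\sigma_F)$ and every fixed $\sigma_W>0$.
\end{theorem}

\subsubsection*{Organization}

Section~\ref{sec:reduce} relates the correlation to a variance that does not involve the wells. Section~\ref{sec:upper} bounds this variance by comparing Gaussian forces with a force law that creates no drift. Section~\ref{sec:ratchet} calculates the drift of the diamond and analyzes chains and rings of diamonds. Section~\ref{sec:combine} deduces the theorems.

\section{Relating the correlation to a variance}\label{sec:reduce}

From now on, we write
\[
s=\sigma_F^2,\qquad t=\sigma_B^2,\qquad \delta=s(t+s^2),
\]
so that $\Phi_n=t+ns+n^2\delta^2$. We regard vectors in $\mathbb R^n$ modulo constants as a Euclidean space, with $\langle x,y\rangle=\Cov(x_I,y_I)$ and $\|x\|^2=\Var x_I$. Variance over the landscape is denoted by $\V$.

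Let $k_{ij}=\exp(-B_{ij}+F_{ij})$ be the rates without wells, and let $\nu$ be a positive invariant vector for them. Define
\[
u_i=\log\nu_i,\qquad A_i=\log\sum_{j\sim i}k_{ij},\qquad h=u+A.
\]
Since $\pi_i\propto\nu_ie^{-W_i}$ and $q_i=e^{W_i+A_i}$,
\begin{equation}\label{eq:cos}
\rho=\frac{\langle W-u,\,W+A\rangle}{\|W-u\|\,\|W+A\|}.
\end{equation}
This is a.s.\ well defined, because $W$ has a density and is independent of $(u,A)$.

\begin{proposition}\label{prop:reduce}
If $n\ge4$, then $1-\E(\rho)\le8\,\E\|h\|^2/\sigma_W^2$. Moreover, for each $M>0$ there is $c_M>0$ such that, on the event $\{\|A\|\le M\sigma_W\}$,
\[
\E(1-\rho\mid B,F)\ge c_M\min\{1,\|h\|^2/\sigma_W^2\}.
\]
\end{proposition}

\begin{proof}
Condition on $(B,F)$, and put $y=W+A$ and $x=W-u=y-h$. By \eqref{eq:cos},
\[
1-\rho=\frac12\left\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\right\|^2\le\frac{2\|h\|^2}{\|y\|^2}.
\]
The variable $n\|y\|^2/\sigma_W^2$ is noncentral chi-squared with $n-1$ degrees of freedom. It stochastically dominates the central one, so its reciprocal has mean at most $1/(n-3)\le4/n$. This proves the first claim.

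Let $W^\perp$ be the component of $W$ orthogonal to both $h$ and $A$. The parallelogram spanned by $x$ and $y$ has the same area as the one spanned by $h$ and $y$, which is at least $\|h\|\|W^\perp\|$. Hence
\[
1-\rho\ge\frac{1-\rho^2}{2}\ge\frac{\|h\|^2\|W^\perp\|^2}{2\|y\|^2(\|y\|+\|h\|)^2}.
\]
Since $W^\perp$ is the projection of $W$ onto a space of dimension at least $n-3\ge n/4$, with probability at least $c$ we have both $\|W^\perp\|\ge\sigma_W/4$ and $\|W\|\le C\sigma_W$. The second claim follows.
\end{proof}

We will use two standard bounds for a Lipschitz function $Y$ of independent $\N(0,\sigma_i^2)$ variables:
\begin{equation}\label{eq:gauss}
\sum_i\sigma_i^2\,(\E\,\partial_iY)^2\le\V(Y)\le\sum_i\sigma_i^2\,\E\big((\partial_iY)^2\big).
\end{equation}
The first follows from integration by parts and Bessel's inequality, and the second is the Gaussian Poincar\'e inequality. On a regular graph, the $A_i$ are identically distributed, and each is the log-sum-exp of i.i.d.\ $\N(0,s+t)$ variables. As in \cite{CR25}, we use that this function is $1$-Lipschitz to obtain
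\begin{equation}\label{eq:A}
\E\|A\|^2\le\V(A_1)\le s+t.
\end{equation}

The next lemma shows that a large deterministic component of $u$ eliminates the correlation.

\begin{lemma}\label{lem:zero}
Fix $\sigma_W,\sigma_B,\sigma_F$, and consider connected $5$-regular graphs with $n\to\infty$. If there are deterministic vectors $g$ such that $\|g\|\to\infty$ and $\|u-g\|/\|g\|\to0$ in probability, then $\rho\to0$ in probability.
\end{lemma}

\begin{proof}
Since $\|W\|\to\sigma_W$ in probability, the difference between $(W-u)/\|W-u\|$ and $-g/\|g\|$ tends to zero in probability. The variables $W_i+A_i$ are identically distributed, and any two at distinct, nonadjacent vertices are independent. Hence $\langle g/\|g\|,W+A\rangle$ has mean zero and variance at most $6\,\V(W_1+A_1)/n$. Finally, $\|W+A\|$ stochastically dominates $\|W\|$. The claim follows from \eqref{eq:cos}.
\end{proof}

\section{Bounding the expected variance}\label{sec:upper}

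This section proves the following estimate, which does not require regularity.

\begin{proposition}\label{prop:upper}
For every connected graph with $n$ vertices, all $s,t\ge0$, and all states $x$ and $y$,
\[
\E\big((u_y-u_x)^2\big)\le C(ns+n^2\delta^2).
\]
\end{proposition}

Our starting point is the Markov chain tree theorem \cite{LR83}. Direct each spanning tree of $G$ toward $x$, and encode it by $\xi\in\{0,\pm1\}^{E(G)}$. Here $\xi_e=0$ if $e$ is absent, and otherwise $\xi_e$ records whether the direction of $e$ agrees with its reference orientation. The theorem states that $\nu_x$ is proportional to
\begin{equation}\label{eq:tree}
T_x=\sum_{\xi}\exp\Big(\sum_e\big(-\xi_e^2B_e+\xi_eF_e\big)\Big).
\end{equation}
Let $\mathsf E_x$ denote the average over trees with these weights. Then
\begin{equation}\label{eq:deriv}
\partial_{F_e}\log T_x=\mathsf E_x\xi_e,\qquad \partial_{B_e}\log T_x=-\mathsf E_x\xi_e^2,\qquad \sum_e\xi_e^2=n-1.
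\end{equation}
When $F=0$, the sum $T_x$ does not depend on $x$. Consequently,
\begin{equation}\label{eq:crude}
|u_y-u_x|\le2\sum_e|F_e|.
\end{equation}

\subsection{A force law that creates no drift}

We use a special case of Sabot's time-reversal lemma \cite[Lemma 1]{Sab11}; see \cite{ST11} for another proof. Let $P$ be a random transition matrix on a finite connected graph, whose rows are independent and uniform over the probability vectors on the neighbors. If $\mu$ is its stationary distribution, then the matrix $P^*_{ij}=\mu_jP_{ji}/\mu_i$ has the same law as $P$.

\begin{lemma}\label{lem:cosh}
Fix the barriers and $\tau_0>0$. If the forces $F_e$ are independent, with densities proportional to $f\mapsto\exp\big(-\cosh(f)/(\tau_0e^{B_e})\big)$, then $\E(u_y-u_x)=0$ for all $x$ and $y$.
\end{lemma}

\begin{proof}
First take the $k_{ij}$ to be i.i.d.\ standard exponential variables. The row sums $k_i=\sum_jk_{ij}$ are independent of the matrix $P_{ij}=k_{ij}/k_i$, to which Sabot's lemma applies. The reversed rates $k^*_{ij}=\nu_jk_{ji}/\nu_i=k_iP^*_{ij}$ therefore have the same joint law as the original ones.

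Write $k_{ij}=\exp(-B_{ij}+F_{ij})$. Reversal preserves $B$ and replaces the forces with
\[
F^*_{ij}=u_j-u_i-F_{ij}.
\]
Given $B$, the forces are independent with symmetric densities proportional to $\exp(-2e^{-B_e}\cosh f)$. For almost every $B$, the conditional law of $F^*$ is the same, so $\E(u_j-u_i\mid B)=\E(F^*_{ij}+F_{ij}\mid B)=0$. By \eqref{eq:crude} and dominated convergence, the left-hand side is continuous in $B$, so it vanishes for every $B$. Adding a constant to all barriers replaces the coefficient $2$ with $1/\tau_0$ and leaves $u_j-u_i$ unchanged. To finish, sum along a path from $x$ to $y$.
\end{proof}

Gaussian forces differ from this law in two ways. Their variance does not increase with the barrier, and they have no fourth cumulant. These differences produce the two terms $st$ and $s^3$ of $\delta$.

\subsection{Replacing the force on one edge}

Let $0<s\le1$ and $0\le t\le1$. In this subsection, $B\sim\N(0,t)$ and $F\sim\N(0,s)$ are independent scalars. Given $B=z$, let $\widetilde F$ have density proportional to $\exp(-\cosh(f)/\tau)$, where
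\[
\tau=(s+s^2/2)e^{z}.
\]
For $p_+,p_-\ge0$ with $p=p_++p_-\le1$, define
\begin{align}
\varphi(z,f)&=\log\big(1-p+e^{-z}(p_+e^f+p_-e^{-f})\big),\label{eq:phi}\\
\Delta(z)&=\E\big(\varphi(z,F)-\varphi(z,\widetilde F)\mid B=z\big).\notag
\end{align}

\begin{lemma}\label{lem:edge}
With derivatives evaluated at $(0,0)$ and an absolute implied constant,
\begin{equation}\label{eq:edge}
\E\Delta(B)=-\frac{st}{4}(\varphi_{ff}+2\varphi_{zff})+\frac{s^3}{48}(2\varphi_{ffff}-\varphi_{ff})+O\big(p\delta(s+t)\big).
\end{equation}
Furthermore, $|\E\Delta(B)|+\E|B\Delta(B)|\le Cp\delta$.
\end{lemma}

\begin{proof}
We write $O^*(x)$ for a quantity bounded by $Cxe^{C|z|}$. The partial derivatives of $\varphi$ are joint cumulants of $-\xi^2$ and $\xi$, for a $\{0,\pm1\}$-valued variable $\xi$ that is nonzero with probability at most $pe^{|z|+|f|}$. Each derivative of a fixed positive order is therefore $O^*(pe^{|f|})$.

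Condition on $B=z$, and let $v_j$ be the $j$th moment of $\widetilde F$. The variable $Y=2\sinh(\widetilde F/2)$ has density proportional to $e^{-y^2/(2\tau)}(1+y^2/4)^{-1/2}$, so $|Y|$ is stochastically dominated by $|\N(0,\tau)|$. Since $|\widetilde F|\le|Y|$ and $e^{|\widetilde F|}\le2+Y^2$, we have $v_j=O^*(s^{j/2})$ for $j=2,4,6$, and $\E(\widetilde F^8e^{|\widetilde F|})=O^*(s^4)$.

Integration by parts gives $\E(\widetilde F^j\sinh\widetilde F)=j\tau v_{j-1}$. Taking $j=1,3,5$, we find that, up to errors of $O^*(s^4)$,
\[
v_2+\frac{v_4}{6}+\frac{v_6}{120}=\tau,\qquad v_4+\frac{v_6}{6}=3\tau v_2,\qquad v_6=5\tau v_4.
\]
With the same accuracy, $v_2,v_4,v_6$ therefore equal
\[
V_2=\tau-\frac{\tau^2}{2}+\frac{13\tau^3}{24},\qquad V_4=3\tau^2-4\tau^3,\qquad V_6=15\tau^3.
\]
Both force laws are symmetric, so Taylor's theorem in $f$ gives $\Delta(z)=\Delta_0(z)+O^*(ps^4)$, where
\[
\Delta_0(z)=\frac{s-V_2}{2}\,\partial_f^2\varphi(z,0)+\frac{3s^2-V_4}{24}\,\partial_f^4\varphi(z,0)+\frac{15s^3-V_6}{720}\,\partial_f^6\varphi(z,0).
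\]
At $z=0$, the three numerators are $-s^3/24$, $s^3$ and $0$, up to $O(s^4)$. Thus
\[
\Delta_0(0)=\frac{s^3}{48}(2\varphi_{ffff}-\varphi_{ff})+O(ps^4).
\]
Moreover, $\Delta_0(z)$ differs from $\frac s2(1-e^z)\partial_f^2\varphi(z,0)$ by a function whose first four derivatives are $O^*(ps^2)$. Hence $\Delta_0''(0)=-\frac s2(\varphi_{ff}+2\varphi_{zff})+O(ps^2)$, and Taylor's theorem in $z$ gives
\[
\E\Delta_0(B)=\Delta_0(0)+\frac t2\Delta_0''(0)+O(pst^2).
\]
This proves \eqref{eq:edge}, because $s^4+s^2t+st^2\le\delta(s+t)$. The last claim follows from \eqref{eq:edge} and the bound $\Delta(z)=O^*\big(p(s^3+s|z|)\big)$.
\end{proof}

\subsection{Replacing the forces on all edges}

We now apply Lindeberg's replacement method (see \cite{Cha06}). The error at an edge is proportional to the probability that it lies in the tree, so the total error involves the number of vertices rather than the number of edges.

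\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The case $s=0$ is trivial. Let $U=u_y-u_x=\log T_y-\log T_x$ and $g(B)=\E(U\mid B)$. By \eqref{eq:gauss} and \eqref{eq:deriv},
\[
\E\big((U-g)^2\big)\le s\,\E\sum_e(\mathsf E_y\xi_e-\mathsf E_x\xi_e)^2\le4(n-1)s.
\]
It remains to bound $\E(g^2)$. By Jensen's inequality, the average of $\log T_x$ over the forces exceeds its value at $F=0$ by an amount between $0$ and $(n-1)s/2$. Hence $|g|\le ns/2$. If $s>1$ or $t>1$, then $s\le\delta$ and we are done. We therefore assume $s,t\le1$.

For $\theta\in[0,1]$, let each edge independently use the pair $(B,F)$ of the preceding subsection with probability $\theta$, and the pair $(B,\widetilde F)$ otherwise. Denote the resulting expectation by $\E_\theta$. Given the variables on the other edges, $\log T_x$ is a constant plus a function of $(B_e,F_e)$ of the form \eqref{eq:phi}. Let $p_e^x$ and $\Delta_e^x$ be the corresponding $p$ and $\Delta$. Note that $p_e^x$ is the value of $\mathsf E_x\xi_e^2$ at $B_e=F_e=0$.

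Let $\psi$ be a function of the barriers that is $1$-Lipschitz in each coordinate. Lemma~\ref{lem:cosh} gives $\E_0(\psi U)=0$. Differentiating in $\theta$, we obtain
\begin{equation}\label{eq:interp}
\E(\psi U)=\sum_e\int_0^1\E_\theta\Big(\psi\cdot\big(\Delta_e^y(B_e)-\Delta_e^x(B_e)\big)\Big)\,d\theta.
\end{equation}
Let $\psi_e$ be the value of $\psi$ when $B_e$ is set to zero. Since $|\psi-\psi_e|\le|B_e|$, Lemma~\ref{lem:edge} implies
\[
\big|\E_\theta\big(\psi\,\Delta_e^x(B_e)\big)\big|\le C\delta\,\E_\theta\big(p_e^x(1+|\psi_e|)\big).
\]
The event $\{|B_e|+|F_e|\le1\}$ has probability at least $c$ under either edge law, and it is independent of $(p_e^x,\psi_e)$. On this event, $\mathsf E_x\xi_e^2\ge p_e^x/3$ and $|\psi_e|\le1+|\psi|$. Therefore
\[
\sum_e\E_\theta\big(p_e^x(1+|\psi_e|)\big)\le C\,\E_\theta\Big((2+|\psi|)\sum_e\mathsf E_x\xi_e^2\Big)\le Cn(1+\E|\psi|).
\]
The same holds for $y$, so $|\E(\psi U)|\le Cn\delta(1+\E|\psi|)$.

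By \eqref{eq:deriv}, we may take $\psi=g$. This gives $\E(g^2)\le Cn\delta\big(1+\sqrt{\E(g^2)}\big)$, and hence $\E(g^2)\le C(n\delta+n^2\delta^2)$. Since $\delta\le2s$, the proof is complete.
\end{proof}

\section{Constructing ratchets}\label{sec:ratchet}

\subsection{The drift of the diamond}

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
The wells are centered, so $D=\E(u_b-u_a)$. Apply \eqref{eq:interp} with $\psi=1$, and substitute \eqref{eq:edge}. The derivatives that appear are bounded continuous functions of the variables on the other edges. As $s,t\to0$, their expectations converge, uniformly in $\theta$, to cumulants under the uniform spanning tree. In terms of $p=\mathsf E_x\xi_e^2$ and $\mu=\mathsf E_x\xi_e$ at $B=F=0$, these cumulants are
\begin{gather*}
\varphi_{ff}=p-\mu^2,\qquad \varphi_{zff}=-p+p^2+2\mu^2-2p\mu^2,\\
\varphi_{ffff}=p-3p^2-4\mu^2+12p\mu^2-6\mu^4.
\end{gather*}

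The diamond has eight spanning trees. Four consist of $aa'$, one edge at $b$, and one edge at $b'$. The other four omit one edge from the outer cycle. Directing them toward each root gives
\[
\begin{array}{c|ccccc}
e&ab&a'b&aa'&ab'&a'b'\\\hline
8p&5&5&4&5&5\\
8|\mu|\text{ for root }b&5&5&0&3&3\\
8|\mu|\text{ for root }a&5&1&4&5&1
\end{array}
\]
Let $[\,\cdot\,]$ denote the sum over edges for root $b$, minus that for root $a$. Then
\[
[\mu^2]=\frac{68-68}{8^2}=0,\qquad [p\mu^2]=\frac{340-324}{8^3}=\frac1{32},\qquad [\mu^4]=\frac{1412-1508}{8^4}=-\frac3{128}.
\]
Consequently,
\[
D=\Big(st+\frac{s^3}{2}\Big)[p\mu^2]-\frac{s^3}{4}[\mu^4]+o(\delta)=\frac{st}{32}+\frac{11s^3}{512}+o(\delta).
\]
In particular, $D\asymp\delta$ for $\sigma_B,\sigma_F\le\sigma_0$. Finally, $D$ is the integral of a Lipschitz function against a Gaussian density, so it is real-analytic in $(\sigma_B,\sigma_F)\in(0,\infty)^2$. It is not identically zero, so its zero set has measure zero.
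\end{proof}

\subsection{Chains of diamonds}

We attach pendant graphs to make the construction regular. For odd $j\ge7$, form a \emph{$j$-cap} by deleting two disjoint edges from a connected $5$-regular graph on $j-1$ vertices, and joining their four endpoints to a new vertex. To attach the cap to a state, join that state to the new vertex.

A \emph{cell} is a diamond with one $7$-cap attached at $a$, two at each of $a'$ and $b$, and three at $b'$. It has $60$ vertices, all of degree $5$ except $a$ and $b$, which have degree $4$. A \emph{chain} of $N$ cells joins $b_j$, in cell $j$, to $a_{j+1}$, in cell $j+1$, by an edge that we call a \emph{link}.

The sum \eqref{eq:tree} factors over bridges. Thus, attaching a graph by a single edge does not affect the differences of $u$ on the original graph, and across a bridge $ij$ we have $u_j-u_i=2F_{ij}$. In a chain, the increments $u_{a_{j+1}}-u_{a_j}$ are therefore independent copies of
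\begin{equation}\label{eq:X}
X=(u_b-u_a\text{ in an isolated diamond})+2F_{\mathrm{link}}.
\end{equation}
This variable has mean $D$. By \eqref{eq:crude}, it has all exponential moments, and $\E(X^8)\le Cs^4$.

\begin{proposition}\label{prop:chain}
For every even $n\ge134$, there is a connected $5$-regular graph with $n$ vertices on which, for all $s,t\ge0$,
\[
\P\big(\|h\|^2\ge c(t+ns+n^2D^2)\big)\ge c.
\]
\end{proposition}

\begin{proof}
Take a chain of $N=\lfloor(n-14)/60\rfloor\ge2$ cells. Attach a $7$-cap at $a_1$ and an $(n-60N-7)$-cap at $b_N$.

For $i<j$, consider $Y=h_{a_j}-h_{a_i}$. Its mean is $(j-i)D$, because the $A_x$ are identically distributed. Its derivative in the forward force on each of the $j-i$ intervening links is at least $1$, since $u$ contributes $2$ and $A$ contributes at least $-1$. The barrier on the link entering $a_j$ affects $Y$ only through $A_{a_j}$, and the corresponding derivative has mean $-1/5$ by exchangeability. The first inequality in \eqref{eq:gauss} now gives
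\[
\E(Y^2)\ge t/25+(j-i)s+(j-i)^2D^2.
\]
Since $\|h\|^2=n^{-2}\sum_{x<y}(h_x-h_y)^2$, we obtain $\E\|h\|^2\ge c(t+ns+n^2D^2)$.

For any $x$ and $y$, the difference $h_x-h_y$ is, up to sign, a sum of at most $N$ independent copies of $X$ and a remainder. The remainder has fourth moment at most $C(s+t)^2$, by \eqref{eq:crude} and the bound $|A_x-\log5|\le\max_{e\ni x}(|B_e|+|F_e|)$. Hence $\E\|h\|^4\le C(t+ns+n^2D^2)^2$. The Paley--Zygmund inequality completes the proof.
\end{proof}

\subsection{Rings of diamonds}

We first record two consequences of the balance equations. In a $5$-regular graph, the inequality $\nu_j\sum_lk_{jl}\ge\nu_ik_{ij}$ implies
\begin{equation}\label{eq:lip}
|u_i-u_j|\le\log5+2\max_e(|B_e|+|F_e|),\qquad i\sim j,
\end{equation}
where the maximum is over edges incident to $i$ or $j$.

Next, call a connected subgraph a \emph{block} if it meets the remaining edges only at two terminals $v$ and $v'$. Solving the balance equations at its interior vertices gives
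\begin{equation}\label{eq:interior}
\nu_x=\alpha_x\nu_v+\alpha'_x\nu_{v'},
\end{equation}
with nonnegative coefficients that depend only on the rates in the block. The net current through the block, from $v$ to $v'$, is $r\nu_v-\ell\nu_{v'}$. Here $r$ is the rate of excursions from $v$ into the block that reach $v'$ before returning, and $\ell$ is the analogous rate from $v'$. In an isolated block the current vanishes, so $\log(r/\ell)$ equals the value of $u_{v'}-u_v$ for the block in isolation. Bounding $r$ above by the exit rate of $v$ into the block, and below by the contribution of one path, shows that
\[
|\log r|\le C\Big(1+\sum_e(|B_e|+|F_e|)\Big)
\]
for blocks of bounded size, with the sum over the block. The same holds for $\ell$.

Suppose that $M$ blocks form a ring, with block $j$ running from $v_j$ to $v_{j+1}$ and indices extended periodically. Put $X_j=\log(r_j/\ell_j)$ and $S_j=X_0+\dots+X_{j-1}$. Derrida's formula \cite{Der83} says that we may take
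\begin{equation}\label{eq:ring}
\nu_{v_i}=\sum_{j=i}^{i+M-1}\frac{e^{-(S_j-S_i)}}{r_j}.
\end{equation}
Indeed, every block then carries the same current, $1-e^{-S_M}$.

Let $R_N$ be a chain of $N$ cells closed by the link $b_Na_1$. Let $R'_N$ be obtained from it by replacing $b_Na_1$ and $b_{N/2}a_{N/2+1}$ with $b_Nb_{N/2}$ and $a_1a_{N/2+1}$.

In $R_N$, we take a block to be a cell together with its following link. These blocks are i.i.d., and $X_j$ has the law \eqref{eq:X}. For a generic pair we may assume $\E X_j>0$, by going around the ring in the opposite direction if necessary. For an infinite i.i.d.\ sequence of blocks, define
\[
Z=\sum_{j\ge0}e^{-S_j}/r_j.
\]

\begin{proposition}\label{prop:ring}
Fix a generic pair. On $R_N$, the quantities $\|u\|^2$, $\|A\|^2$ and $\langle u,A\rangle$ converge in $L^1$ to finite constants $w_u$, $w_A$ and $w_{uA}$. These satisfy $w_A\le s+t$ and $|w_{uA}|\le5(s+t)$. If $s,t\le1$, then
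\[
\tfrac1{60}\V(\log Z)\le w_u\le2\,\V(\log Z)+C.
\]
\end{proposition}

\begin{proof}
Choose $\theta\in(0,1)$ with $\E e^{-\theta X_0}<1$. Then
\[
\E(Z^\theta)\le\E(r_0^{-\theta})\sum_{j\ge0}\big(\E e^{-\theta X_0}\big)^j<\infty.
\]
The sum $Z^{(m)}$ of the first $m$ terms lies between $1/r_0$ and $Z$, so $\log Z^{(m)}\to\log Z$ in $L^2$.

Normalize $\nu$ by \eqref{eq:ring}. Each $\nu_{v_i}$ has the law of $Z^{(N)}$, so \eqref{eq:lip} shows that $\E(u_x^2)$ is bounded uniformly in $x$ and $N$. For $m\le N$, truncate each sum \eqref{eq:ring} after $m$ terms, extend to the other states by \eqref{eq:interior}, and call the logarithm of the result $u^{(m)}$. The error at an interior state is at most the larger error at the two terminals. Therefore
\[
\E\big((u_x-u^{(m)}_x)^2\big)\le2\,\E\big((\log Z-\log Z^{(m)})^2\big),
\]
which tends to zero as $m\to\infty$, uniformly in $x$ and $N\ge m$.

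On each cell, $(u^{(m)},A)$ is a fixed square-integrable function of at most $m+2$ consecutive blocks. By the law of large numbers for finitely dependent sequences, its empirical covariances converge in $L^1$ to constants as $N\to\infty$. Letting $m\to\infty$ gives the same conclusion for $(u,A)$. The same argument shows that the empirical variance of $u$ over the terminals tends to $\V(\log Z)$. The terminals make up $1/60$ of the states, which gives the lower bound on $w_u$. The upper bound follows from \eqref{eq:lip}.

The bound on $w_A$ follows from \eqref{eq:A}. Finally, let $\bar u$ be the average of $u$. Then $\E\langle u,A\rangle$ is the average over $x$ of the covariance, over the landscape, of $u_x-\bar u$ and $A_x$. In this covariance, we may replace $u_x-\bar u$ by its conditional expectation given the five edges at $x$. By \eqref{eq:gauss} and \eqref{eq:deriv}, that conditional expectation has variance at most $20(s+t)$. The Cauchy--Schwarz inequality and \eqref{eq:A} give the bound on $w_{uA}$.
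\end{proof}

For weak disorder, $\log Z$ fluctuates on the scale $s/D$. This is the scale of the maximum of a random walk with small negative drift, familiar from queues in heavy traffic \cite{Kin62}. We prove the estimate that we need directly.

\begin{lemma}\label{lem:traffic}
If $\sigma_B\le\sigma_0$ and $0<\sigma_F\le\sigma_0$, then $\V(\log Z)\asymp(t+s^2)^{-2}$.
\end{lemma}

\begin{proof}
Let $m=\lceil s/D^2\rceil$ and $\lambda=\sqrt{ms}$. Since $D\asymp\delta$, we have $\lambda\asymp(t+s^2)^{-1}$ and $\lambda\le mD\le2\lambda$. By decreasing $\sigma_0$, we may assume that $\lambda$ exceeds any given constant. Write
\[
Z=m\sum_{i\ge0}e^{Y_i},\qquad Y_i=\log\Bigg(\frac1m\sum_{j=im}^{(i+1)m-1}\frac{e^{-S_j}}{r_j}\Bigg).
\]
By the Doob and Marcinkiewicz--Zygmund inequalities, $\max_{j\le l}|S_j-jD|$ has $L^8$ norm at most $C\sqrt{ls}$. By Jensen's inequality, the logarithm of an average of the $1/r_j$ is bounded in absolute value by the average of $r_j+1/r_j$, which has $L^8$ norm at most $C$. It follows that
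\begin{equation}\label{eq:Y}
\E\big((Y_i+imD)^8\big)\le C\lambda^8(i+1)^4.
\end{equation}

For the upper bound, we use $mD\ge\lambda$ and the inequality $(y-z)_+^2\le y^8/z^6$ for $z>0$. Together with \eqref{eq:Y}, they give $\E\big((Y_i+i\lambda/2)_+^2\big)\le C\lambda^2/(i+1)^2$. Since
\[
Y_0\le\log(Z/m)\le1+\sup_{i\ge0}(Y_i+i\lambda/2)_+,
\]
we conclude that $\V(\log Z)\le C\lambda^2$.

For the lower bound, let $\Gamma\sim\N(0,4\lambda^2)$ be twice the sum of the link forces in blocks $m,\dots,2m-1$. By \eqref{eq:X}, the variable $Y_2-Y_0+\Gamma$ is independent of $\Gamma$, and by \eqref{eq:Y} its $L^2$ norm is at most $C\lambda$. Hence $\P(Y_2\ge Y_0)\ge c_0$ for an absolute constant $c_0>0$. On this event, the sum $Z^+=m\sum_{i\ge1}e^{Y_i}$ satisfies $Z^+\le Z\le2Z^+$.

The link forces in blocks $0,\dots,m-1$ contribute an independent $\N(0,4\lambda^2)$ summand to $\log Z^+$, whose density is therefore at most $1/\lambda$. For every interval $J$ of length $c_0\lambda/4$, we obtain
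\[
\P(\log Z\in J)\le1-c_0+\frac{c_0\lambda/4+\log2}{\lambda}\le1-\frac{c_0}{2}.
\]
Centering $J$ at $\E\log Z$ shows that $\V(\log Z)\ge c\lambda^2$.
\end{proof}

\section{Combining the propositions}\label{sec:combine}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Proposition~\ref{prop:upper} and \eqref{eq:A} give
\[
\E\|h\|^2\le2\,\E\|u\|^2+2\,\E\|A\|^2\le C\Phi_n,
\]
so (a) follows from the first claim of Proposition~\ref{prop:reduce}.

For (b), take the graph of Proposition~\ref{prop:chain}. Since $D\asymp\delta$, the event $\{\|h\|^2\ge c\Phi_n\}$ has probability at least an absolute constant $c_1>0$. By \eqref{eq:A} and the assumption on $\sigma_W$, we have $\P(\|A\|>M\sigma_W)\le M^{-2}$. Choose $M$ with $M^{-2}=c_1/2$, and apply the second claim of Proposition~\ref{prop:reduce}.
\end{proof}

In the remaining proofs, constants implied by $O(\cdot)$ may depend on the fixed pair $(\sigma_B,\sigma_F)$.

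\begin{proof}[Proof of Theorem~\ref{thm:rings}]
On $R_N$, the inner products $\langle W,u\rangle$ and $\langle W,A\rangle$ tend to zero in probability, because $W$ is independent of $(u,A)$. By \eqref{eq:cos} and Proposition~\ref{prop:ring}, the correlation converges in probability to
\[
\rho_\infty=\frac{\sigma_W^2-w_{uA}}{\sqrt{(\sigma_W^2+w_u)(\sigma_W^2+w_A)}}.
\]
The constants $w_u,w_A,w_{uA}$ do not depend on $\sigma_W$, which proves (a). Under the hypotheses of (c), we have $w_A,|w_{uA}|\le1/2$, while Lemma~\ref{lem:traffic} gives $w_u\asymp(t+s^2)^{-2}$. This proves (c).

For (b), regard each cell and each link of $R'_N$ as a block, so that $M=2N$, and start from $v_0=a_1$. The $X_j$ are independent and have bounded variances. Their means are $D$ on the first $N/2$ cells, $-D$ on the other cells, and $0$ on the links. In particular, $\E S_M=0$. Since $S_{j+M}=S_j+S_M$, formula \eqref{eq:ring} implies
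\[
|u_{v_i}-u_{v_0}-S_i|\le|S_M|,\qquad 0\le i<M.
\]
Let $g$ equal $\E S_i$ at $v_i$ and in the interior of block $i$. The preceding bound and \eqref{eq:lip} give $\E\|u-g\|^2=O(N)$, whereas $\|g\|\ge c|D|N$. Lemma~\ref{lem:zero} proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:resistance}]
For large even $L$, take a $5$-regular graph on $L^3$ vertices whose spectral gap is at least an absolute constant. Such graphs exist by \cite{Bol88} and Cheeger's inequality. They have diameter $O(\log L)$ and effective resistances $O(1)$. Subdivide $L$ distinct edges and attach two $7$-caps to each new vertex, which preserves both properties. Take two copies $H^-$ and $H^+$ of the result. Connect each subdividing vertex of $H^-$ to its counterpart in $H^+$ through a separate chain of $L$ cells, with $a_1$ adjacent to $H^-$ and $b_L$ adjacent to $H^+$. The resulting graph is $5$-regular and has $2L^3+O(L^2)$ vertices.

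We first bound $\overline R$. For $x\in H^-$ and $y\in H^+$, each chain provides a unit flow from $x$ to $y$ with energy $O(1)$ in $H^-\cup H^+$ and $O(L)$ in the chain. The average of these $L$ flows has energy $O(1)$, by convexity in $H^-\cup H^+$ and because the chains are disjoint. A fraction $O(1/L)$ of the states lie in the chains, and each has resistance $O(L)$ to every other state. Hence $\overline R=O(1)$.

With probability tending to one, $|B_e|+|F_e|\le\log L$ for every edge. By \eqref{eq:lip}, the vector $u$ then varies by $O(\log^2L)$ on each of $H^-$ and $H^+$, and by $O(L\log L)$ on the whole graph.

Each chain, with its two connecting edges, is a block from some $v\in H^-$ to some $v'\in H^+$. Its value of $\log(r/\ell)$ is a sum of independent variables, with mean $LD$ and fourth central moment $O(L^2)$. By a union bound, all $L$ of these values lie within $L^{4/5}$ of $LD$ with probability tending to one.

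The currents through the chains sum to zero. Some chain therefore carries a nonnegative current and satisfies $u_{v'}-u_v\le\log(r/\ell)$, and some chain satisfies the reverse inequality. On the preceding events, it follows that
\[
u_y-u_x=LD+O(L^{4/5})\qquad\text{for all }x\in H^-,\ y\in H^+.
\]
Let $g$ equal $LD$ on $H^+$ and $0$ elsewhere. Then $\|g\|\sim L|D|/2$, while $\|u-g\|^2=O(L^{8/5}+L\log^2L)$ with probability tending to one. Lemma~\ref{lem:zero} completes the proof.
\end{proof}

\begin{thebibliography}{CdHR25}

\bibitem[Bol88]{Bol88} B.~Bollob\'as. The isoperimetric number of random regular graphs. \emph{European J. Combin.} 9, 1988.

\bibitem[BSZ03]{BSZ03} E.~Bolthausen, A.-S.~Sznitman, and O.~Zeitouni. Cut points and diffusive random walks in random environment. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 39, 2003.

\bibitem[Cal26]{Cal26} J.~Calvert. Boltzmann-like occupation of nonequilibrium steady states on dense disordered networks. arXiv:2606.14542, 2026.

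\bibitem[CdHR25]{CdHR25} J.~Calvert, F.~den Hollander, and D.~Randall. On the principal eigenvectors of random Markov matrices. arXiv:2505.01608, 2025.

\bibitem[Cha06]{Cha06} S.~Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.} 34, 2006.

\bibitem[Chv21]{Chv21} P.~Chvykov et al. Low rattling: A predictive principle for self-organization in active collectives. \emph{Science} 371, 2021.

\bibitem[CR24]{CR24} J.~Calvert and D.~Randall. A local--global principle for nonequilibrium steady states. \emph{Proc. Natl. Acad. Sci. USA} 121, 2024.

\bibitem[CR25]{CR25} J.~Calvert and D.~Randall. Local--global correlations of dynamics on disordered energy landscapes. arXiv:2508.04501, 2025.

\bibitem[Der83]{Der83} B.~Derrida. Velocity and diffusion constant of a periodic one-dimensional hopping model. \emph{J. Stat. Phys.} 31, 1983.

\bibitem[Kin62]{Kin62} J.~F.~C.~Kingman. On queues in heavy traffic. \emph{J. Roy. Statist. Soc. Ser. B} 24, 1962.

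\bibitem[LR83]{LR83} F.~T.~Leighton and R.~L.~Rivest. Estimating a probability using finite memory. In \emph{Foundations of Computation Theory}, Lecture Notes in Comput. Sci. 158, 1983.

\bibitem[OGH20]{OGH20} J.~A.~Owen, T.~R.~Gingrich, and J.~M.~Horowitz. Universal thermodynamic bounds on nonequilibrium response with biochemical applications. \emph{Phys. Rev. X} 10, 2020.

\bibitem[Rei02]{Rei02} P.~Reimann. Brownian motors: noisy transport far from equilibrium. \emph{Phys. Rep.} 361, 2002.

\bibitem[Sab11]{Sab11} C.~Sabot. Random walks in random Dirichlet environment are transient in dimension $d\ge3$. \emph{Probab. Theory Related Fields} 151, 2011.

\bibitem[Sin82]{Sin82} Ya.~G.~Sinai. The limiting behavior of a one-dimensional random walk in a random medium. \emph{Theory Probab. Appl.} 27, 1982.

\bibitem[Sol75]{Sol75} F.~Solomon. Random walks in a random environment. \emph{Ann. Probab.} 3, 1975.

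\bibitem[ST11]{ST11} C.~Sabot and L.~Tournier. Reversed Dirichlet environment and directional transience of random walks in Dirichlet environment. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 47, 2011.

\end{thebibliography}

\end{document}
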